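\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{Def}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The critical problem for Hamming spheres and annuli\\ in the Plotkin range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m^*(a,b,n)$ be the least rank of a binary matrix with $n$ columns whose kernel has no vector of weight in $[a,b]$. Abbe, Alon and Bandeira conjectured that $m^*(a,b,n)=m^*(1,b,n-a+1)$ for $a<b$. With Sandon, they later found counter-examples, in which $[a,b]$ contains no multiple of $4$, and kept only an asymptotic conjecture. We prove the exact identity whenever $[a,b]$ contains a multiple of $4$, $a+2b\ge(1+\e)n$, and $n$ is large in terms of $\e$. A single forbidden weight is allowed, and $1+\e$ cannot be replaced by $1-\e$. This settles the asymptotic conjecture for relative radii $\alpha<\beta$ with $\alpha+2\beta\ge1$. It also proves, for all large even $m$, Sidorenko's conjecture on zero-sum subsequences of length $2m$ in $\Z_2^d$. The proof rests on a local limit theorem for weights in linear codes. It shows in addition that every binary linear code of large length $n$ and dimension $k$ has a word of each weight divisible by $4$ in the interval $[(n-k)/2+\e n,\,k-\e n]$.
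\end{abstract}

\section{Introduction}

In linear Boolean classification \cite{aabs}, an unknown vector $x\in\F_2^n$ lies in one of two given classes $S_1,S_2$, and we want to find out which by asking for the parities of a few prescribed sets of coordinates. A matrix of queries succeeds exactly when its kernel misses $S_1+S_2$. So we are looking for a largest subspace that avoids a given set, which is the critical problem of Crapo and Rota \cite{crapo}. The benchmark is \emph{polling}, that is, reading individual coordinates. When do parities do better?

\begin{exa}
The first class consists of the zero vector, and the second of the vectors of weight between $0.35n$ and $0.36n$.
\end{exa}
Polling takes about $0.65n$ queries. An improvement would come from a code of rate above $0.35$ whose weights skip this interval. Bounds on the minimum distance do not exclude such a code, since it may have words on both sides of the gap.

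\begin{exa}\label{ex2}
The first class consists of the zero vector, and the second of the vectors of weight exactly $w$, where $n$ is a large multiple of $10$ and $w$ is close to $0.4n$.
\end{exa}
Polling takes $n-w+1$ queries, and now arithmetic matters. For $w=0.4n+1$, one parity is enough. For $w=0.4n+2$, there is a solution with $n/2+1$ queries, because some codes of dimension $n/2-1$ have all their weights divisible by $4$. For $w=0.4n$, no such trick is in sight.

We will see that parities save only a bounded number of queries in the first example, and exactly one query in the second when $w=0.4n$.

\subsection{Results}

For $1\le a\le b$, let $m^*(a,b,n)$ be the least codimension of a subspace of $\F_2^n$ with no vector of weight in $[a,b]$. Thus $m^*(1,b,N)$ is the least redundancy of a linear code of length $N$ and distance greater than $b$; it equals $N$ if $b\ge N$. The direct sum of $\F_2^{a-1}$ with such a code shows that $m^*(a,b,n)\le m^*(1,b,n-a+1)$. Abbe, Alon and Bandeira \cite{aab} conjectured that for $a<b$,
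\begin{equation}\label{identity}
m^*(a,b,n)=m^*(1,b,n-a+1).
\end{equation}
Abbe, Alon, Bandeira and Sandon \cite{aabs} proved \eqref{identity} for $b\ge2a-2$ and disproved it for certain intervals that contain no multiple of $4$. They proposed instead that for $0\le\alpha<\beta\le1$,
\begin{equation}\label{asymp}
m^*(\alpha n,\beta n,n)=(1-\alpha)\,\tilde H\!\left(\frac{\beta}{1-\alpha}\right)n+o(n),
\end{equation}
where $\tilde H(c)$ is the optimal relative redundancy of linear codes of relative distance $c$. By Plotkin's bound, $\tilde H(c)=1$ for $c\ge1/2$, while $\tilde H$ is unknown on $(0,1/2)$. The right side of \eqref{asymp} is therefore explicit when $\alpha+2\beta\ge1$. We call this the \emph{Plotkin range}.

Our main result (Theorem~\ref{main}) is that inside this range, divisibility by $4$ is the only obstruction to the original, exact conjecture. Identity \eqref{identity} holds whenever $[a,b]$ contains a multiple of $4$, $a+2b\ge(1+\e)n$ and $n\ge n_0(\e)$, even if $a=b$. Under these assumptions,
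\begin{equation}\label{griesmer}
m^*(a,b,n)=n-a+1-\max\Big\{g\ge0:\ \sum_{i=0}^{g-1}\Big\lceil\frac{b+1}{2^i}\Big\rceil\le n-a+1\Big\}.
\end{equation}
The range is best possible, in the sense that $1+\e$ cannot be replaced by $1-\e$ (Proposition~\ref{counter}). It follows that \eqref{asymp} holds in the whole Plotkin range, and that polling is asymptotically optimal for an annulus of relative radii $\alpha<\beta$ if and only if $\alpha+2\beta\ge1$ (Corollary~\ref{polling}). We do not settle \eqref{asymp} outside this range.

The method also gives a statement about all linear codes (Theorem~\ref{weights}). If $n\ge n_0(\e)$, a code of length $n$ and dimension $k$ has a word of weight $w$ for every multiple $w$ of $4$ with
\[
(n-k)/2+\e n\le w\le k-\e n .
\]
Once $k$ exceeds $n/2$ by a constant depending on $\e$, every even $w$ in this interval occurs. As a consequence, $m^*(w,w,n)=n/2+o(n)$ for $w\equiv2\pmod4$ and $n/4\le w\le n/2$.

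\subsection{Background on forbidden weights}

Enomoto, Frankl, Ito and Nomura \cite{efin} determined $m^*(w,w,n)$ for even $w\ge n/2$. They group columns of a parity-check matrix into pairs with independent differences; see \cite{jk} for a recent use of this idea. Such a pairing needs a code of rate at least $1/2$, whereas the codes that matter here have rates down to $1/3$. Bassalygo, Cohen and Z\'emor \cite{bcz} gave further bounds for codes with forbidden distances.

The problem has an equivalent form in zero-sum theory. The generalized Erd\H os--Ginzburg--Ziv constant $\mathsf s_w(\Z_2^d)$ is the least $n$ such that every sequence of $n$ elements of $\Z_2^d$ has $w$ terms with sum zero. In other words, it is the least $n$ with $m^*(w,w,n)>d$. Sidorenko \cite{sid} computed it for $d\le w+1$, which extends the known values of $m^*(w,w,n)$ by at most six lengths beyond $n=2w$. For $4\mid w$ he conjectured \cite[Conjecture 5.16]{sid} that
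\begin{equation}\label{sidconj}
\mathsf s_w(\Z_2^d)=d+w+1\qquad(w<d<3w/2).
\end{equation}
Its strongest case is Example~\ref{ex2} with $w=0.4n$. He also suggested that a more general formula of Gao, Han, Peng and Sun \cite{ghps}, which amounts to \eqref{identity} with $a=b=w$, should hold whenever $4\mid w$. For large multiples $w$ of $4$, we prove that formula when $d\le(2-\e)w$, and hence \eqref{sidconj} (Corollary~\ref{egz}). It can fail for $d$ slightly above $2w$.

\section{Preliminaries}

\subsection{Notation and standard facts}

All codes are binary and linear. We write $|x|$ for the weight of $x$ and $x_T$ for its restriction to $T$. A code is \emph{even} if all its weights are even. Each coordinate is a linear form on a code $U$, and the \emph{support} of $U$ is the set of coordinates for which this form is nonzero. The support splits into \emph{classes} of coordinates that are equal on $U$; we identify a class with its form. A \emph{circuit} is a minimal dependent set of coordinates, and an \emph{information set} is a maximal independent one. An information set of $U$ contains one for each subcode. We put $e(\theta)=e^{2\pi i\theta}$ and write $\|\theta\|$ for the distance from $\theta$ to $\Z$. We use the following facts.

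\begin{itemize}
\item[(F1)] Consider independent bits, each taking both values with probability at least $p$. A nonzero function of these bits of $\F_2$-degree at most $D$ is nonzero with probability at least $p^D$. (Fix the variables outside a monomial of top degree.)

\item[(F2)] If $M$ is a power of two, the indicator of $|x|\equiv w\pmod M$ has degree less than $M$. (The binary digits of $|x|$ are the elementary symmetric polynomials of degrees $1,2,4,\dots$.)

\item[(F3)] For $f:U\to\mathbb C$ let $\partial_hf(u)=f(u+h)\overline{f(u)}$. For subspaces $H_1,\dots,H_s$ of $U$, repeated use of Cauchy--Schwarz gives
\[
|\E f|^{2^s}\le\E_{u\in U,\,h_i\in H_i}\,\partial_{h_1}\cdots\partial_{h_s}f(u).
\]
When all $H_i=U$, the right side is $\|f\|_{(s)}^{2^s}$, where $\|f\|_{(s)}$ is the Gowers norm. If an affine form is read as a function with values $0,1\in\Z$, its $s$-fold additive difference is $\pm2^{s-1}$ when its linear part equals $1$ at every $h_i$, and is $0$ otherwise.

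\item[(F4)] (Edmonds \cite{edmonds}.) A finite family of vectors can be partitioned into $s$ independent subfamilies if every subfamily $X$ satisfies $|X|\le s\rk X$.

\item[(F5)] (\cite{bl}, \cite[Theorem 1.10]{janzer}, \cite{mil}.) Let $\Lambda$ be a $d$-linear form over $\F_2$, $d\ge2$, whose \emph{bias} $\E(-1)^\Lambda$ is at least $\eta>0$. Then $\Lambda$ is a sum of $O_{d,\eta}(1)$ products, each of two multilinear forms in complementary nonempty sets of arguments.
\end{itemize}

\subsection{Even codes of high rate}

Part (i) of the next lemma is the pairing argument of \cite{efin}. Part (ii) describes the extremal case.

\begin{lemma}\label{pairs}
Let $C\subseteq\F_2^\ell$ be an even code of dimension $k$, with $\ell\le2k-2$.
\begin{itemize}
\item[(i)] Every coset of $C$ contains words of all weights of its parity in $[\ell-k-1,\,k+1]$.
\item[(ii)] If $k$ is even and $C$ has no word of weight $k+2$, then the coordinates split into blocks of odd size such that $C$ consists of all vectors with even weight on each block.
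\end{itemize}
\end{lemma}

\begin{proof}
Put $r=\ell-k-1$, so that $\ell\ge2r+4$. The code has a parity-check matrix with columns $(1,p_1),\dots,(1,p_\ell)$, where the $p_i$ affinely span $\F_2^r$. We show that any such sequence has two properties.
\begin{itemize}
\item[(a)] It contains $r$ disjoint pairs whose differences form a basis.
\item[(b)] If it takes at least $r+2$ values, every vector is a sum of exactly $r-1$ of its terms.
\end{itemize}
By (a), any set of unpaired terms can be completed to any prescribed sum by adding one term from each pair. This gives (i). In (ii), the sum of all terms is not a sum of $r-1=\ell-(k+2)$ terms. By (b), there are only $r+1$ distinct columns, and they are independent. Hence $C$ consists of the vectors that are even on each block of equal columns. Its weights are the even numbers up to $k$ plus the number of even blocks, and this maximum is even. So there is no even block.

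We prove (a) and (b) by induction on $r$, starting from the trivial cases $r=0$ and $r=2$ respectively. Reserve a set $B$ of terms with distinct values that affinely span $\F_2^r$, with $|B|=r+1$ for (a) and $|B|=r+2$ for (b). Then $B$ has at most one affine dependency. If it has one involving exactly four points, let $\Pi$ be the two-dimensional subspace parallel to them; otherwise let $\Pi=\{0\}$. Reduction modulo a vector $d\notin\Pi$ identifies at most one pair of points of $B$.

We remove two terms with difference $d\notin\Pi$, in such a way that the remaining sequence modulo $d$ still contains the image of $B$. If two unreserved terms have such a difference, remove them. Otherwise the unreserved terms lie in one coset of $\Pi$. There are more than $|\Pi|$ of them, so two have the same value $p$. Remove one of these two, together with some $p'\in B$ such that $p+p'\notin\Pi$; modulo $p+p'$, the other one replaces $p'$. Now apply the induction hypothesis in $\F_2^r/\langle d\rangle$. For (a), add the removed pair. For (b), add the appropriate one of its two terms.
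\end{proof}

\subsection{Biased codewords}

Let $U\subseteq\F_2^n$ have dimension $k$, support $T$ and information set $I$. On $U$, coordinate $j$ is the sum of the coordinates in some set $c_j\subseteq I$. For $|z|\le1$, let $u_z$ be the random codeword whose coordinates in $I$ are independent and equal to $1$ with probability $(1-z)/2$. For $v\in\F_2^n$, the mean weight
\[
\mu_v(z)=\E|v+u_z|=\frac12\sum_{j=1}^n\big(1-(-1)^{v_j}z^{|c_j|}\big)
\]
is continuous in $z$. Write $\out(v)$ for the weight of $v$ outside $T$. If $v$ vanishes on $I$ and $0<\delta<1$, then
\begin{equation}\label{top}
\mu_v(\delta-1)\ge\out(v)+(1-\delta/2)k.
\end{equation}
If $v$ is a random vector that vanishes on $I$, and $\E(-1)^{v_j}\ge-\eta$ for all $j$, where $\eta\ge0$, then
\begin{equation}\label{bottom}
\E\,\mu_v(1-\delta)\le\delta k/2+(1+\eta)(n-k)/2.
\end{equation}
When $v$ is uniform on a subspace, we can take $\eta=0$.

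As $z$ varies, the mean sweeps out an interval. This is useful only if the weight stays near its mean, and a good choice of subcode and information set ensures that it does.

\begin{lemma}\label{variance}
For $0<\delta<1$, every code of length $n$ has a subcode $U$ of codimension at most $\delta n$, with an information set $I$, such that
\begin{equation}\label{var}
\Var|v+u_z|\le n/\delta^3\qquad\text{for all }v\in\F_2^n\text{ and }|z|\le1-\delta.
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=\sqrt{1-\delta}$ and choose $(U,I)$ to maximize $\delta^{-1}\dim U+\sum_j\rho^{|c_j|}$. The sum lies in $[0,n]$, so the codimension is at most $\delta n$. We write $+$ for symmetric difference.

Let $i\in y\subseteq I$. The subcode defined by $\sum_{l\in y}u_l=0$ has information set $I\setminus\{i\}$, and passing to it replaces $c_j$ by $c_j+y$ whenever $i\in c_j$. By maximality,
\[
\sum_{j:\,i\in c_j}\big(\rho^{|c_j+y|}-\rho^{|c_j|}\big)\le1/\delta .
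\]
The choice $y=\{i\}$ gives $\sum_{j:\,i\in c_j}\rho^{|c_j|}\le\rho/(\delta(1-\rho))$. Therefore $\sum_{j:\,i\in c_j}\rho^{|c_j+y|}\le1/(\delta(1-\rho))$ for every $y\ni i$. Average this over $i\in y$. If $c_j$ meets $y$, then $|c_j\cap y|/|y|\ge1/(1+|c_j+y|)$. Since $(1+d)\rho^d\le1/(1-\rho)$ for all integers $d\ge0$, we obtain
\[
\sum_{j:\,c_j\cap y\ne\emptyset}\rho^{2|c_j+y|}\le\frac1{\delta(1-\rho)^2}\le\frac4{\delta^3}.
\]
For $u=u_z$, the covariance of $(-1)^{u_j}$ and $(-1)^{u_l}$ is $z^{|c_j+c_l|}(1-z^{2|c_j\cap c_l|})$. It vanishes if $c_j$ and $c_l$ are disjoint, and has absolute value at most $\rho^{2|c_j+c_l|}$ otherwise. Take $y=c_l$, sum over $l$ and divide by $4$.
\end{proof}

\section{Results}

Lemma~\ref{variance} gives words whose weight is within $O(\sqrt n)$ of $\mu_v(z)$. The following proposition, proved in Section~\ref{hitting}, removes the error.

\begin{prop}\label{key}
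Fix $0<\delta<1/2$ and let $n$ be large in terms of $\delta$. Let $U\subseteq\F_2^n$ have dimension $k$, support $T$ and an information set $I$ satisfying \eqref{var}. Let $v\in\F_2^n$ and $w\in\Z$, and suppose that
\begin{itemize}
\item[(i)] $w=\mu_v(z)$ for some $|z|\le1-\delta$;
\item[(ii)] some $y\in v+U$ satisfies $|y|\equiv w\pmod4$ and $3k-|T|-|y_T|\ge\delta n$.
\end{itemize}
Then $v+U$ contains a word of weight exactly $w$.
\end{prop}

\begin{theorem}\label{main}
For every $\e>0$ there is $n_0$ with the following property. If $n\ge n_0$, $1\le a\le b\le n$, $a+2b\ge(1+\e)n$, and $[a,b]$ contains a multiple of $4$, then
\[
m^*(a,b,n)=m^*(1,b,n-a+1).
\]
This value is $n-a-O_\e(1)$ and is given by \eqref{griesmer}.
\end{theorem}

\begin{proof}
Only the lower bound on $m^*(a,b,n)$ needs proof. Let $w$ be the largest multiple of $4$ in $[a,b]$. If $V$ avoids $[a,b]$, then $V\oplus\F_2^{w-a}$ avoids $[w,b]$ and has the same codimension. Its length $n'=n+w-a$ lies in $[n,2n]$ and satisfies $n'-w+1=n-a+1$ and $3w-n'\ge\e n-6$. After changing $\e$, we may thus assume that
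\[
a=w,\qquad 4\mid w,\qquad w\le b\le w+3,\qquad 3w\ge(1+\e)n,\qquad\e\le1 .
\]

Put $N=n-w+1$ and $\delta=\e/1000$. Let $g$ be the largest dimension of a code of length $N$ with no weight in $[1,b]$. If $g\ge1$, the average weight of its nonzero words is at most $N/(2(1-2^{-g}))$. Since $N\le2w-\e n+1$, this gives $2^g\le4/\e$. For bounded dimension and large distance the Griesmer bound is attained \cite{bm}, so $g$ is the maximum in \eqref{griesmer}.

A repeated simplex code of dimension $g+1$ shows that $2^g\lfloor N/(2^{g+1}-1)\rfloor\le b$. Hence $N/2\le(1-2^{-g-1})w+O_\e(1)$, and
\begin{equation}\label{slack}
\frac{N/2+\delta n}{1-2^{-g-2}}\le(1-2^{-g-2})w+2\delta n+O_\e(1)<w.
\end{equation}

Suppose for a contradiction that a code $V$ of dimension $w+g$ avoids $[w,b]$. Let $W\subseteq V$ be an even subcode of dimension $w+g-1$. Let $U\subseteq W$ and $I$ be given by Lemma~\ref{variance}, and let $k$ and $T$ be the dimension and support of $U$. Then $w-1-\delta n\le k\le w+g$. We have $W=U\oplus W'$, where $W'$ consists of the words of $W$ that vanish on $I$. By \eqref{top} and \eqref{bottom}, for every $v\in W'$ and every subspace $Q\subseteq W'$,
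\begin{equation}\label{ends}
\mu_v(\delta-1)\ge\out(v)+w-2\delta n,\qquad \E_{v\in Q}\,\mu_v(1-\delta)\le N/2+\delta n .
\end{equation}

\begin{claim}
$|T|<7k/4$.
\end{claim}
Suppose not. At $z=-1/2$, each coordinate in $I$ is $1$ with probability $3/4$, and each other coordinate in $T$ is $1$ with probability at least $3/8$. So $\mu_0(-1/2)\ge33k/32>w$. On the other hand $\mu_0(1-\delta)<w$, by \eqref{slack} and \eqref{ends} with $Q=\{0\}$. Also $3k-|T|\ge3k-n\ge\delta n$. Proposition~\ref{key} with $v=y=0$ gives a word of weight $w$, which proves the claim.

\begin{claim}
The set $W_0=\{v\in W:\out(v)<2\delta n\}$ is a subspace of dimension at least $w-2$, whose support has size at most $9w/5$.
\end{claim}
Let $v\in W'$. By Lemma~\ref{pairs}(i) applied on $T$, some $y\in v+U$ has $4\mid|y|$ and $|y_T|\le|T|-k+2$. Then $3k-|T|-|y_T|\ge k/2-2$, so condition (ii) of Proposition~\ref{key} holds. Condition (i) must therefore fail. In view of \eqref{ends},
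\begin{equation}\label{implication}
v\in W',\quad\out(v)\ge2\delta n\qquad\Longrightarrow\qquad\mu_v(1-\delta)>w.
\end{equation}
But $\mu_v(1-\delta)\le\out(v)+|T|-k+\delta k/2\le\out(v)+4w/5$. As $\out$ is constant on cosets of $U$, it takes no value in $[2\delta n,w/5]$ on $W$. Since $4\delta n<w/5$, the set $W_0$ is closed under addition. The average weight of a code is half the size of its support, so the support of $W_0$ has size at most $|T|+4\delta n\le9w/5$.

If $\dim W_0\le w-3$, there is a subspace $Q\subseteq W'$ of dimension $g+2$ with $Q\cap W_0=\{0\}$. By \eqref{slack} and \eqref{ends}, some nonzero $v\in Q$ has $\mu_v(1-\delta)<w$. This contradicts \eqref{implication} and proves the claim.

\medskip
Apply Lemma~\ref{pairs} to $W_0$ on its support. As $W_0$ has no word of weight $w$, part (i) gives $\dim W_0=w-2$. Part (ii) then gives blocks of odd size such that $W_0$ consists of the vectors that are even on each block and zero elsewhere. Replace each block by its parity. This linear map has kernel $W_0$, so it sends $V$ to a code $\bar V$ of length $N+1$ and dimension $g+2$. The preimage of a word $\bar v\in\bar V$ lies in $V$, and contains words of the weights
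\[
|\bar v|,\ |\bar v|+2,\ \dots,\ |\bar v|+w-2 .
\]
Hence $\bar V$ has no even weight in $[2,b]$, and if $b>w$ it has no odd weight in $[3,b]$ either.

If $b=w$, take the even subcode of $\bar V$ and delete a coordinate. If $b>w$, then $\bar V$ has at most one word of weight $1$; shorten $\bar V$ at its nonzero coordinate, or at any coordinate if there is no such word. In both cases we get a code of length $N$ and dimension at least $g+1$ with no weight in $[1,b]$. This contradicts the definition of $g$.
\end{proof}

\begin{corol}\label{polling}
Let $0\le\alpha<\beta\le1$. Then $m^*(\alpha n,\beta n,n)=(1-\alpha)n+o(n)$ if and only if $\alpha+2\beta\ge1$, where the radii are rounded to positive integers. In particular, \eqref{asymp} holds when $\alpha+2\beta\ge1$.
\end{corol}

\begin{proof}
If $\alpha+2\beta>1$, apply Theorem~\ref{main}. If $\alpha+2\beta=1$, apply it with the same radii and with length $\lfloor(1-\e)n\rfloor$, note that $m^*$ is nondecreasing in the length, and let $\e\to0$. If $\alpha+2\beta<1$, the Gilbert--Varshamov bound gives codes of positive rate and relative distance above $\beta/(1-\alpha)$, so the direct sum construction saves $\Omega(n)$ queries.
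\end{proof}

\begin{corol}\label{egz}
Let $N(d,w)$ be the largest $N$ with $m^*(1,w,N)\le d$. If $w$ is a multiple of $4$, large in terms of $\e>0$, and $1\le d\le(2-\e)w$, then
\[
\mathsf s_w(\Z_2^d)=w+N(d,w).
\]
In particular, \eqref{sidconj} holds for all sufficiently large multiples $w$ of $4$.
\end{corol}

\begin{proof}
If $N(d,w)\ge d+g$ with $g\ge1$, shortening gives a code of length $d+g$, dimension $g$ and distance above $w$. Averaging gives $2w(1-2^{-g})<d+g$, which is false for a suitable constant $g=g(\e)$. So $N(d,w)\le d+O_\e(1)$, and Theorem~\ref{main} applies with $a=b=w$ for all $n$ from $w$ to $w+N(d,w)$. For these $n$, it shows that $m^*(w,w,n)>d$ exactly when $n-w+1>N(d,w)$. Finally, a code of distance above $w$ needs length $w+1$ for dimension one and $3w/2+2$ for dimension two. Thus $N(d,w)=d+1$ for $w\le d<3w/2$.
\end{proof}

We now turn to the weights of an arbitrary code.

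\begin{theorem}\label{weights}
Let $0<\e<1$ and let $n$ be large in terms of $\e$. Let $V\subseteq\F_2^n$ be a code of dimension $k$, and let $w$ be an even integer with
\[
(n-k)/2+\e n\le w\le k-\e n .
\]
If $4\mid w$, or if $k\ge n/2+\log_2(1/\e)+6$, then $V$ has a word of weight $w$.
\end{theorem}

\begin{proof}
Put $\delta=\e/10$. Apply Lemma~\ref{variance} to the even subcode $W$ of $V$ to get $U$ and $I$, with $\dim U\ge k-2\delta n$. By \eqref{top}, $\mu_v(\delta-1)>w$ for all $v$ that vanish on $I$. By \eqref{bottom}, $\mu_0(1-\delta)<w$. The hypothesis also gives $3k-n\ge4\e n$. So if $4\mid w$, Proposition~\ref{key} applies with $v=y=0$.

Now let $w\equiv2\pmod4$. The function $q(x)=|x|/2\bmod2$ is a quadratic form on $W$. Its bilinear form is the inner product, which has rank at least $2\dim W-n\ge2\log_2(1/\delta)$ on $W$. Hence all Fourier coefficients of $(-1)^q$ have absolute value at most $\delta$. It follows that for $x$ uniform on $\{q=1\}$, every linear form $\lambda$ satisfies $\E(-1)^{\lambda(x)}\ge-2\delta$.

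The word of $x+U$ that vanishes on $I$ depends linearly on $x$, so \eqref{bottom} applies to it with $\eta=2\delta$. We find $v\in W$, vanishing on $I$, such that $\mu_v(1-\delta)\le w-\delta n$ and $q$ is not identically zero on $v+U$. The random word $v+u_{1-\delta}$ has $q=1$ with probability at least $(\delta/2)^2$, by (F1). It has weight at most $w$ with probability $1-o(1)$, by \eqref{var}. Let $y$ be an outcome with both properties. Then
\[
3\dim U-n-|y|\ge2k-n+\e n-6\delta n\ge\delta n,
\]
and Proposition~\ref{key} applies.
\end{proof}

\begin{corol}
If $w\equiv2\pmod4$ and $n/4\le w\le n/2$, then $m^*(w,w,n)=n/2+o(n)$. The error is $O_\e(1)$ if $(1/4+\e)n\le w\le(1/2-\e)n$.
\end{corol}

\begin{proof}
The code $\{(x,x):x\in\F_2^{\lfloor n/2\rfloor},\ |x|\text{ even}\}$, used in \cite{aabs}, gives the upper bound. For the lower bounds, apply Theorem~\ref{weights} with $k\ge(1/2+2\e)n$ and with $k\ge n/2+\log_2(1/\e)+6$ respectively.
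\end{proof}

\section{Hitting a prescribed weight}\label{hitting}

This section proves Proposition~\ref{key}. We first show that its condition (ii) excludes obstructions modulo powers of two. We then prove a local limit theorem for cosets of suitably regular codes. Finally, we find a coset to which this theorem applies.

\subsection{Isolated sets}

Let $E$ be a set of nonzero linear forms on a space $U$. For $X\subseteq E$ put $\Delta_s(X)=s\rk X-|X|$. This function is submodular.

\begin{Def}
A set $B\subseteq E$ is \emph{$s$-isolated} if $\Delta_s(X)\ge\Delta_s(B)$ whenever $B\subseteq X\subseteq E$.
\end{Def}

The next lemma is a version of the Cauchy--Schwarz complexity argument of Green and Tao \cite{gt}.

\begin{lemma}\label{isolated}
If $B$ is $s$-isolated, there are subspaces $H_1,\dots,H_s$ of $U$, each mapping onto $U/B^\perp$, such that every form in $E\setminus B$ vanishes on some $H_i$. Consequently, for any functions $f_c:\F_2\to\mathbb C$ of modulus one,
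\[
\Big|\E\prod_{c\in E}f_c\circ c\Big|\le\Big\|\prod_{c\in B}f_c\circ c\Big\|_{(s)}.
\]
\end{lemma}

\begin{proof}
By (F4), $E\setminus B$ splits into $s$ sets that are independent modulo the span of $B$. Let $H_i$ be the common kernel of the $i$th set. In (F3), the factors outside $B$ then cancel, and each $h_i$ is uniform modulo $B^\perp$.
\end{proof}

\subsection{Weights modulo powers of two}

Call a set $E$ of nonzero vectors over $\F_2$ \emph{null} if $\sum_{c\in E}h_1(c)h_2(c)h_3(c)=0$ for all linear forms $h_1,h_2,h_3$.

\begin{lemma}\label{null}
Every null set $E$ satisfies $3\rk E\le|E|$.
\end{lemma}

The first step below also follows from Kneser's theorem for codes \cite{mz}. For related bounds on divisible codes, see \cite{liu}.

\begin{proof}
Write $\Delta=\Delta_3$. We first show that a minimal nonempty null set $C$ has $\Delta(C)\le1$. Let $X$ minimize $\Delta$ among the nonempty subsets of $C$. Then $X$ is $3$-isolated in $C$. By Lemma~\ref{isolated}, any three linear forms can be changed, keeping their values on $X$, so that their product vanishes on $C\setminus X$. So $X$ is null. A singleton is not null and has $\Delta=2$. Hence $X=C$ and $\Delta(C)\le1$.

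Call a set \emph{affine} if some linear form equals $1$ on all of it. Given a null set, adjoin $0$ if its size is odd, and then append a coordinate $1$ to every vector. The result is an affine null set, and $\Delta$ has not decreased. So if the lemma fails, there is a smallest affine null set $E$ with $\Delta(E)\ge1$. Every null set is a disjoint union of minimal ones, and $\Delta$ is subadditive. Hence an affine null set has $\Delta\le0$ if its size is less than $|E|$, and $\Delta\le1$ if its size is less than $2|E|$.

Let $h$ be a linear form that is not constant on $E$. For $i=0,1$, let $Y_i=E\cap\{h=i\}$, let $L_i$ be its span, and put $L=L_0\cap L_1$. If $h'$ equals $1$ on $E$, then $h$ vanishes on $L_0$ and $h+h'$ vanishes on $L_1$. So $h'$ vanishes on $L$, and $E\cap L=\emptyset$. The sums of $h_1h_2h_3$ over $Y_0$ and over $Y_1$ are equal. They vanish when an argument lies in $L_0^\perp$ or in $L_1^\perp$, so they depend only on the restrictions of the arguments to $L$.

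Glue two copies of $L_i$ along $L$. By the last paragraph, the two copies of $Y_i$ are disjoint and form an affine null set $E_i$. It has size $2|Y_i|$ and rank $2\dim L_i-\dim L$. Therefore
\[
\Delta(E_0)+\Delta(E_1)=2\Delta(E)\ge2.
\]
If $|Y_0|\ne|Y_1|$, the left side is at most $1$. So every linear form is constant or balanced on $E$, and by Fourier inversion $E$ is an affine subspace. Its dimension $d$ is at least $4$, since otherwise a product of three forms picks out a single point. But then $\Delta(E)=3(d+1)-2^d<0$, a contradiction.
\end{proof}

\begin{lemma}\label{residues}
For each power of two $M\ge4$ there is $K$ with the following property. If a code $U$ with support $T$ and a vector $y$ satisfy $3\dim U-|T|-|y_T|\ge K$, then every integer $w\equiv|y|\pmod4$ is congruent modulo $M$ to the weight of a word in $y+U$.
\end{lemma}

\begin{proof}
Suppose that the residue of $w$ is missed. In this proof, ``bounded'' means bounded in terms of $M$. Let $u$ be uniform on $U$. By (F1) and (F2), $|y+u|\equiv w\pmod4$ with probability at least $1/8$. Fourier inversion on $\Z/M\Z$ then gives $\theta\in\mathbb R/\Z$ of order $2^d$, where $8\le2^d\le M$, with $|\E\,e(\theta|y+u|)|\ge1/(2M)$. By (F3), the form
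\[
\Lambda_d(h_1,\dots,h_d)=\sum_jh_{1,j}\cdots h_{d,j}
\]
on $U$ has bias at least $(2M)^{-M}$. By (F5), it is a sum of a bounded number $K_1$ of products.

Setting $h_3=\dots=h_d=h$ turns $\Lambda_d$ into $\Lambda_3(h_1,h_2,h)$. In a product where $h_1$ and $h_2$ occur in the same factor, the other factor becomes a polynomial in $h$ of degree at most $d$ that vanishes at $0$. By (F1), all these polynomials vanish together with probability at least $2^{-dK_1}$. For such $h$, the bilinear form $\Lambda_3(\cdot,\cdot,h)$ has rank at most $K_1$. A bilinear form of rank $r$ has bias $2^{-r}$, so $\Lambda_3$ has bias at least $2^{-(d+1)K_1}$. Apply (F5) to $\Lambda_3$. Each product now has a linear factor, so $\Lambda_3$ vanishes on a subcode $U_1$ of bounded codimension.

The classes of $U_1$ of odd size form a null set. Let $U_2\subseteq U_1$ be the subcode on which they vanish, and let $T_2$ be its support. By Lemma~\ref{null},
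\[
3\dim U_2-|T_2|-|y_T|\ge K-O_M(1).
\]
All classes of $U_2$ have even size, so we can split them into pairs. Say that $y$ takes different values on $\ell'$ of the pairs and equal values on the other $\ell$. Then $\ell'\le|y_T|$ and $|T_2|=2\ell+2\ell'$. Let $C$ be the projection of $U_2$ to one coordinate from each of the $\ell$ pairs. Since $\ell\ge\dim C\ge\dim U_2-\ell'$,
\[
2\dim C-\ell\ge3\dim C-2\ell\ge3\dim U_2-|T_2|-\ell'\ge K-O_M(1).
\]
Each of the $\ell'$ pairs has weight one throughout $y+U_2$. So the weights of $y+U_2$ are a constant plus twice the weights of a coset of $C$. If $K$ is large, Lemma~\ref{pairs}(i), applied to the even subcode of $C$, shows that they include $M$ consecutive members of $|y|+4\Z$. This is a contradiction.
\end{proof}

\subsection{Regular codes}

\begin{Def}
For an integer $t\ge3$, a code is \emph{$t$-regular} if
\begin{itemize}
\item[(R1)] passing to a subcode of codimension $d$ lowers the number of classes by at most $td$;
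\item[(R2)] for every $r\ge1$, no nonzero linear form on the code is a sum of $r$ coordinates in $t^r$ pairwise disjoint ways.
\end{itemize}
\end{Def}

In a $t$-regular code, every set $X$ of classes satisfies $|X|\le t\rk X$ by (R1), and every class has size less than $t$ by (R2). Moreover,
\begin{equation}\label{circuits}
\text{each coordinate lies in $O_{r,t}(1)$ circuits of size at most $r$.}
\end{equation}
Otherwise the sunflower lemma \cite{er} gives $t^r$ circuits of equal size that form a sunflower with nonempty core. The core is a proper subset of a circuit, so its sum is nonzero. This sum is also the sum of each petal, contrary to (R2).

\begin{lemma}\label{regularity}
Every code of length $n$ has a $t$-regular subcode of codimension at most $3n/t$.
\end{lemma}

\begin{proof}
As long as (R1) or (R2) fails, pass to a subcode that violates (R1), or to the kernel of a form that violates (R2). The number of classes never increases, so steps of the first kind cost at most $n/t$ dimensions in total.

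We count the steps of the second kind by sampling, as in \cite{kt}. Let $A_0\subset A_1\subset\cdots$ be the spaces of forms on the original code that vanish on the successive subcodes. Select each coordinate independently with probability $1/t$, and let $L$ be the span of the selected ones. If step $i$ is of the second kind, then $L$ meets $A_i\setminus A_{i-1}$ with probability at least $1-(1-t^{-r})^{t^r}>1/2$. Vectors from different sets $A_i\setminus A_{i-1}$ are independent, and $\E\dim L\le n/t$. So there are at most $2n/t$ such steps.
\end{proof}

\begin{lemma}\label{largeisolated}
Every set $G$ of classes of a $t$-regular code has an independent subset $B$ with $|B|\ge|G|/(4t)$ that is $4t$-isolated in the set of all classes.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_{4t}$. The empty set is $4t$-isolated; let $B$ be a maximal independent $4t$-isolated subset of $G$. Let $F$ minimize $\Delta_{2t}$ among the sets of classes containing $B$. Then $F$ contains every class in its span. Also $t\rk F\le\Delta_{2t}(F)\le\Delta_{2t}(B)\le2t|B|$, so $\rk F\le2|B|$.

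Let $c\in G\setminus F$. The set $B\cup\{c\}$ is independent, hence not isolated. So some $X\supseteq B\cup\{c\}$ has $\Delta(X)\le\Delta(B)+4t-2$. Put $Y=X\setminus F$ and $r=\rk(X\cup F)-\rk F\ge1$. By submodularity and the isolation of $B$,
\[
4tr-|Y|=\Delta(X\cup F)-\Delta(F)\le\Delta(X)-\Delta(X\cap F)\le4t-2.
\]
The choice of $F$ gives $|Y|\le2tr$. Hence $r=1$ and $|Y|\ge2$.

Thus, on the subcode where $F$ vanishes, each class in $G$ either vanishes or merges with another class. The number of classes drops by at least $|G|/2$, and (R1) gives $|G|/2\le2t|B|$.
\end{proof}

\subsection{A local limit theorem}

For a code $R$, a class $c$ of $R$ and a vector $x$, put $m_c(x)=\sum_{j\in c}(-1)^{x_j}$. Let $\bar\mu(x)$ be the average weight of $x+R$. Then for $u\in R$,
\begin{equation}\label{expansion}
|x+u|=\bar\mu(x)-\frac12\sum_cm_c(x)(-1)^{c(u)}=|x|+\sum_{c:\,c(u)=1}m_c(x).
\end{equation}

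\begin{lemma}\label{llt}
Fix $t\ge3$ and $\gamma,A>0$, put $M=2^{5t}$, and let $n$ be large in terms of $t,\gamma,A$. Let $R\subseteq\F_2^n$ be $t$-regular. Suppose that $x\in\F_2^n$ and $w\in\Z$ satisfy
\begin{itemize}
\item[(a)] $|w-\bar\mu(x)|\le A\sqrt n$;
\item[(b)] $|x|\equiv w\pmod M$;
\item[(c)] for each odd prime $p\le t$, at least $\gamma n$ classes have $p\nmid m_c(x)$.
\end{itemize}
Then $x+R$ contains a word of weight $w$.
\end{lemma}

\begin{proof}
Suppose there are counter-examples with $n\to\infty$. Let $u$ be uniform on $R$, and put
\[
Z(u)=\frac{|x+u|-\bar\mu(x)}{\sqrt n},\qquad\phi(\theta)=\E\,e\big(\theta(|x+u|-w)\big).
\]
By \eqref{expansion}, $\Var Z=\sum_cm_c(x)^2/(4n)$ lies in $[\gamma/4,t/4]$. By (b), (F1) and (F2), we have $|x+u|\equiv w\pmod M$ with probability at least $2^{-M}$. Pass to a subsequence along which this probability tends to $\kappa>0$, $\Var Z\to\sigma^2>0$, and $(w-\bar\mu(x))/\sqrt n\to\zeta$. We will show that
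\begin{equation}\label{limit}
\sqrt n\ \PP(|x+u|=w)\longrightarrow\frac{M\kappa}{\sqrt{2\pi}\,\sigma}\,e^{-\zeta^2/(2\sigma^2)}>0,
\end{equation}
which is a contradiction.

\begin{claim}\label{minor}
$|\phi(\theta)|\le\exp(-\gamma_1n\|M\theta\|^2)$, where $\gamma_1>0$ depends only on $t$ and $\gamma$.
\end{claim}
Call an integer $m\ne0$ \emph{frequent} if $m_c(x)=m$ for at least $\gamma n/(2t)$ classes. Apply Lemma~\ref{largeisolated} to these classes, and then Lemma~\ref{isolated} with $s=4t$. The resulting set $B$ is independent, so the Gowers norm factors. By (F3) and \eqref{expansion},
\[
|\phi(\theta)|^{2^s}\le\big(1-2^{-s}+2^{-s}\cos(2\pi\,2^{s-1}m\theta)\big)^{|B|},\qquad|B|\ge\frac{\gamma n}{8t^2}.
\]
Frequent integers have absolute value less than $t$, and by (c) their greatest common divisor is a power of two. Hence $M$ is an integer combination of the numbers $2^{s-1}m$, with $m$ frequent and with coefficients $O_t(1)$. So $\|M\theta\|=O_t(\|2^{s-1}m\theta\|)$ for some frequent $m$, and the claim follows.

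\begin{claim}\label{major}
For fixed $a\in\Z$ and $\tau\in\mathbb R$,
\[
\phi(a/M+\tau/\sqrt n)=\phi(a/M)\,e(-\tau\zeta)\,e^{-2\pi^2\sigma^2\tau^2}+o(1).
\]
\end{claim}
Put $D=5t+1$ and let $u,h_1,\dots,h_D$ be independent and uniform on $R$. We first show that the $2^D$ variables $Z_\omega=Z(u+\sum_i\omega_ih_i)$, $\omega\in\{0,1\}^D$, converge jointly to independent $N(0,\sigma^2)$ variables. Fix real numbers $\lambda_\omega$. By \eqref{expansion},
\[
\sum_\omega\lambda_\omega Z_\omega=n^{-1/2}\sum_c\xi_c,
\]
where $\xi_c$ is a bounded function of $c(u),c(h_1),\dots,c(h_D)$ with mean zero. The joint cumulant of $\xi_{c_1},\dots,\xi_{c_r}$ vanishes if $\{c_1,\dots,c_r\}$ splits into two nonempty parts whose spans meet only in $0$. Otherwise this set is connected by circuits contained in it, and by \eqref{circuits} there are $O_{r,t}(n)$ such tuples. So for $r\ge3$, the $r$th cumulant of the sum is $O(n^{1-r/2})$ and tends to $0$. The points $u+\sum_i\omega_ih_i$ are pairwise independent, so the variance tends to $\sigma^2\sum_\omega\lambda_\omega^2$. The joint convergence follows by the method of moments and the Cram\'er--Wold theorem.

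Consequently the function $f=e(\tau Z)-e^{-2\pi^2\sigma^2\tau^2}$ satisfies $\|f\|_{(D)}\to0$. By (F3), all $D$-fold differences of $|x+u|$ are multiples of $2^{D-1}=M$. So multiplying $f$ by $e(a|x+u|/M)$ does not change this norm, and $\E[e(a|x+u|/M)f(u)]\to0$. This proves the claim.

\medskip
By Fourier inversion,
\[
\sqrt n\ \PP(|x+u|=w)=\int_{|\tau|\le\sqrt n/(2M)}\ \sum_{a=0}^{M-1}\phi(a/M+\tau/\sqrt n)\,d\tau .
\]
Since $\sum_a\phi(a/M)\to M\kappa$, Claim~\ref{major} shows that the integrand tends to $M\kappa\,e(-\tau\zeta)e^{-2\pi^2\sigma^2\tau^2}$. Claim~\ref{minor} allows dominated convergence, and \eqref{limit} follows.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

Put $t=\lceil100/\delta^2\rceil$ and $M=2^{5t}$. We use two regular subcodes of $U$. Lemma~\ref{llt} will be applied to a coset of the second. The first serves to show that its conditions (b) and (c) can hold together.

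\medskip\noindent\emph{The first subcode.}
Let $U'\subseteq U$ be $t$-regular of codimension at most $3n/t$, with an information set $I'\subseteq I$. By (ii),
\begin{equation}\label{surplus}
3\dim U'-|T|-|y_T|\ge\delta n/2 .
\end{equation}
Let $I^*$ be the set of $i\in I'$ whose class in $U'$ has at most two elements, with $y$ constant on it. The members of $I'$ lie in distinct classes. For $i\in I'\setminus I^*$, the size of the class plus the weight of $y$ on it is at least $3$. Hence $|T|+|y_T|\ge3|I'|-2|I^*|$, and so $|I^*|\ge\delta n/4$.

\medskip\noindent\emph{The second subcode.}
Generate $u_z$ in two stages. First put each $i\in I$ into a set $J$, independently with probability $\delta/2$. Then choose the coordinates in $I$ independently: uniformly on $J$, and with $\E(-1)^{u_i}=z/(1-\delta/2)$ off $J$. Let $\nu$ be the law of $x=v+u_z$ given $J$. By (i), \eqref{var}, and the inequalities of Markov and Chebyshev, we can fix $J$ so that
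\[
\E_\nu(|x|-w)^2\le2n/\delta^3,\qquad|J\cap I^*|\ge\delta^2n/16 .
\]
Under $\nu$, the coordinates in $I$ are independent, and each takes both values with probability at least $\delta/4$.

The words of $U$ that vanish on $I\setminus J$ form a code with information set $J$. Let $R$ be a $t$-regular subcode of it, of codimension at most $3n/t$. The law $\nu$ is invariant under translation by $R$. So, by Jensen's inequality, the average weight $\bar\mu(x)$ of $x+R$ satisfies
\begin{equation}\label{jensen}
\E_\nu(\bar\mu(x)-w)^2\le2n/\delta^3 .
\end{equation}
Let $J'\subseteq J$ be an information set of $R$, and put $L=J'\cap I^*$. Then $|L|\ge\delta^2n/32$. For $i\in L$, let $P_i$ be the class of $i$ in $R$, and put $m_i(x)=\sum_{j\in P_i}(-1)^{x_j}$. The sets $P_i$ are disjoint and have size less than $t$. For each odd prime $p\le t$, let $f_p(x)$ be the fraction of $i\in L$ with $p\nmid m_i(x)$.

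\begin{claim}\label{witness}
Some $x^*\in v+U$ has $|x^*|\equiv w\pmod M$ and $f_p(x^*)\ge2^{-t-1}$ for all odd primes $p\le t$.
\end{claim}
Let $x$ be uniform on $y+U'$, and let $i\in L$. The mean of $(-1)^{x_i+x_j}$ is $1$ if $j$ is in the class of $i$ in $U'$, and is $0$ otherwise. Hence $(-1)^{x_i}m_i(x)$ has mean $1$ or $2$. Its sum over $y+U'$ is thus a power of two, so $m_i(x)$ is not always divisible by $p$. As it depends on fewer than $t$ coordinates, $\PP(p\nmid m_i(x))\ge2^{-t}$.

The variables $m_i(x)$ and $m_{i'}(x)$ are independent unless $P_i\cup P_{i'}$ contains a circuit of $U'$ that meets both sets. By \eqref{circuits}, this happens for $O_t(1)$ values of $i'$ for each $i$. By Chebyshev's inequality, all $f_p(x)$ are at least $2^{-t-1}$ with probability $1-o(1)$. On the other hand, \eqref{surplus} and Lemma~\ref{residues} show that $|x|\equiv w\pmod M$ is possible. By (F1) and (F2), it has probability at least $2^{-M}$. The claim follows.

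\medskip\noindent\emph{Choosing the coset.}
For a tuple $(i_p)$ of elements of $L$, indexed by the odd primes $p\le t$, consider the event that $|x|\equiv w\pmod M$ and $p\nmid m_{i_p}(x)$ for all $p$. On $v+U$, its indicator is a polynomial of degree at most $M+t^2$ in the coordinates in $I$. By Claim~\ref{witness}, this polynomial is nonzero at $x^*$ for at least a fraction $2^{-t(t+1)}$ of the tuples. For each of these tuples, (F1) gives the event $\nu$-probability at least $(\delta/4)^{M+t^2}$. Averaging over all tuples, we get
\[
\E_\nu\Big[\mathbf 1\{|x|\equiv w\ (\mathrm{mod}\ M)\}\prod_pf_p(x)\Big]\ge2\eta
\]
for some $\eta>0$ that depends only on $\delta$. So with $\nu$-probability at least $\eta$, we have $|x|\equiv w\pmod M$ and all $f_p(x)\ge\eta$. By \eqref{jensen}, the inequality $|\bar\mu(x)-w|\le2\sqrt{n/(\eta\delta^3)}$ fails with probability at most $\eta/2$.

Hence some $x\in v+U$ satisfies (a), (b) and (c) of Lemma~\ref{llt}, with $A=2/\sqrt{\eta\delta^3}$ and $\gamma=\eta\delta^2/32$. The coset $x+R\subseteq v+U$ contains a word of weight $w$. \qed

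\section{A counter-example just outside the Plotkin range}

Below the boundary $a+2b=n$, divisibility by $3$ gives a new obstruction to \eqref{identity}.

\begin{prop}\label{counter}
Fix a sufficiently small $\eta>0$. Let $n\to\infty$, with $w\equiv4\pmod{12}$ and $w=(1/3-\eta+o(1))n$. Then for $b\in\{w,w+1\}$,
\[
m^*(w,b,n)\le m^*(1,b,n-w+1)-\Omega(n).
\]
\end{prop}

\begin{proof}
All weights of the code $\{(x,x,x):x\in\F_2^{\lfloor n/3\rfloor}\}$ are divisible by $3$, so $m^*(w,b,n)\le\lceil2n/3\rceil$. On the other hand, $b/(n-w+1)$ tends to a number $c=1/2-\Theta(\eta)$. By \cite{mrrw}, codes of relative distance $c$ have asymptotic rate at most
\[
H\big(1/2-\sqrt{c(1-c)}\big)=O(\eta^2\log(1/\eta)),
\]
where $H$ is the binary entropy. Hence $m^*(1,b,n-w+1)\ge(2/3+\eta/2)n$ for small $\eta$ and large $n$.
\end{proof}

\begin{remark}
With $b=w$ and $d=\lceil2n/3\rceil$, this gives $\mathsf s_w(\Z_2^d)>n\ge w+N(d,w)$. So $2-\e$ cannot be replaced by $2+\e$ in Corollary~\ref{egz}. The example uses an annulus of bounded width, and does not contradict \eqref{asymp}.
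\end{remark}

\section{Future work}

After Corollary~\ref{polling} and \cite{aabs}, the remaining cases of \eqref{asymp} have $\alpha+2\beta<1$ and $\beta<2\alpha$. There the conjectured value involves the unknown part of $\tilde H$, so a proof would presumably have to turn a code with a gap in its weights into a code of large distance.

For $w\equiv2\pmod4$ and $(1/4+\e)n\le w\le(1/2-\e)n$, we have found $m^*(w,w,n)$ only up to an additive constant. Sidorenko \cite[Conjecture 5.14]{sid} predicts the exact value in part of this range. We have also not estimated $n_0(\e)$, so \eqref{sidconj} remains to be checked for finitely many $w$.

Finally, the threshold $1/3$ enters the proof of Proposition~\ref{key} only through congruences: Lemmas~\ref{variance}, \ref{regularity} and~\ref{llt} apply at every positive rate. It would be interesting to describe, for each smaller rate, which congruence classes of weights a code can miss.

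\end{document}
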